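# Exact Fixed-Time Economic Dispatch with Disturbances in Every State: The Least Communication under Switching Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed dispatch algorithms commonly store the load balance in a conserved quantity, which a persistent disturbance corrupts. We give an algorithm that needs no such quantity. It reaches the exact optimal dispatch within a prescribed time, from every initial state, although every state equation is disturbed and the topology switches arbitrarily. Generation limits, nonsmooth strongly convex costs and time-varying loads are allowed. If there are $N$ generators and each graph contains $k$ edge-disjoint spanning trees, the algorithm feeds $\lceil N/k\rceil$ scalars per link into signum terms. For $N\ge 4k+1$, we prove that no semialgebraic relay protocol can use fewer. If one state per bus is undisturbed, two such scalars suffice for every $N$.

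## I. Introduction

Economic dispatch (ED) divides a demand among generators at the least total cost. In a grid with many small resources, this division should be computed by the generators themselves, over unreliable links and before a deadline. This need has led to finite-time algorithms [2] and to algorithms based on fixed-time stability (FxTS) [3], whose settling time is bounded independently of the initial state.

Baranwal, Garg, Panagou and Hero [1] combined FxTS with switching topology and additive disturbances. Their main result [1, Theorem 2 and Corollary 1] treats quadratic costs, constant loads, no generation limits and bounded zero-mean disturbances. It asserts that the incremental costs agree, and the dispatch is optimal, after a fixed time. However, their update law preserves the load balance only in expectation, so an individual trajectory need not settle at the optimum (Section IV-A).

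Later work has broadened the setting. Fixed-time consensus optimization with external disturbances is treated by integral sliding modes in [4], and on switching networks by a zero-gradient-sum method in [5]. Time-varying allocation is solved in fixed time in [6], [7]. With generation limits, [7] obtains fixed-time convergence between changes of the active set, on a fixed graph and with zero-sum initialization. The sign-based dynamics of [8] tolerate link noise at the price of an optimality gap. For disturbed signum consensus, [9] gives necessary and sufficient conditions for agreement, without prescribing the agreed value.

To our knowledge, none of these works gives exact dispatch when the controller's own states are all disturbed, or determines the communication that this requires. This paper does both. Its contributions are as follows.

**Exactness along every trajectory:** With three states per bus, one of them undisturbed, we obtain the conclusion of [1, Theorem 2] for every bounded disturbance. The result also covers generation limits, general strongly convex costs and varying loads (Theorem 1).

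**Disturbances in every state:** A second algorithm gives the same guarantee with no undisturbed state and no initialization (Theorem 2).

**Optimal communication:** The second algorithm passes the least possible number of scalars per link to its signum terms (Theorem 3 and Corollary 1). Under the connectivity assumption of [1], this number is exactly $N$ for $N\ge5$. Switching between just two known paths already forces $\lfloor N/2\rfloor$.

Several ingredients are borrowed. The first algorithm uses signum average tracking [10] and a coupling of the type in [1]. In the second, every bus estimates one variable of every other bus, as in [11], and low-rank matrix weights compress the messages, as in [12]. Lemma 2 uses the tree-packing argument of rigidity theory [13]. The lower bound builds on the idea of counting message dimensions by exchanging parts of configurations [14], [15]. Its main new step shows that disturbances force one configuration to serve all topologies at once.

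## II. Preliminaries

### A. Notation

The buses are $1,\dots,N$, with $N\ge2$, and $\mathcal N_i(t)$ is the neighbor set of bus $i$. The Euclidean norm is $\|\cdot\|$, and $\mathbf e_i$ is the $i$th unit vector. Put
$$g(\lambda)=1+\lambda^2,\qquad \phi_c(u;b)=b\,\operatorname{sgn}(u)+c^{-2}u|u|,$$
where $\phi_c$ acts on vectors componentwise. Since $g(\lambda)\le 2g(\mu)+2(\lambda-\mu)^2$, the bound $|\lambda-\mu|\le V$ implies
$$g(\lambda)\le 2\big(g(\mu)+V^2\big),\qquad g(\lambda)+V^2\ge \tfrac13\big(g(\mu)+V^2\big). \tag{1}$$

Each signum is a relay: it takes values in $\operatorname{Sgn}(u)$, which is $\{u/|u|\}$ for $u\ne0$ and $[-1,1]$ for $u=0$. The two ends of a link use opposite values. A solution is a locally absolutely continuous function that satisfies the equations almost everywhere, for some measurable choice of these values. This notion includes every Filippov solution. For the algorithms below, solutions exist locally and can be continued while they remain bounded [16, §7].

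### B. Fixed-time stability

**Lemma 1.** *Let $V\ge0$ be locally absolutely continuous on $[t_0,t_1)$, let $b(t)\ge1$ be measurable, and let $\gamma>0$. Suppose that $\dot V\le-\gamma(b+V^2)$ almost everywhere on $\{V>0\}$. Then $V$ is nonincreasing, it vanishes for $t\ge t_0+\pi/(2\gamma)$, and*
$$\int_{\{V>0\}}(b+V^2)\,dt\le V(t_0)/\gamma .$$

*Proof.* We have $\dot V=0$ almost everywhere on $\{V=0\}$, so $V$ is nonincreasing. While $V>0$, the function $\arctan V<\pi/2$ decreases at rate at least $\gamma$. Integrating the hypothesis gives the last claim. ∎

### C. Graph theory

Let $\mathcal T_k$ be the family of undirected graphs on the buses that contain $k$ edge-disjoint spanning trees. Thus $\mathcal T_1$ consists of all connected graphs.

Assign a matrix $H_{ij}=H_{ji}\in\mathbb R^{q\times N}$ to each pair of buses. For $e=(e_1,\dots,e_N)\in(\mathbb R^N)^N$, let $B_Ge$ list the vectors $H_{ij}(e_i-e_j)$ over the links of $G$, followed by $e_{11},\dots,e_{NN}$.

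**Lemma 2.** *If $kq\ge N$, then for almost every choice of the matrices there is $c\in(0,1]$ such that*
$$\|B_Ge\|_\infty\ge 2c\|e\|\quad\text{for all }e \tag{2}$$
*and all $G\in\mathcal T_k$. If $kq\ge2N$, the same holds for all $k$-edge-connected graphs.*

*Proof.* In both cases $G$ has $N$ spanning trees, possibly repeated, that use each link at most $q$ times. In the first case, repeat each of the $k$ trees $q$ times. In the second, replace each link by $q$ parallel copies, and use the fact that a $2N$-edge-connected multigraph has $N$ edge-disjoint spanning trees [17].

Give $H_{ij}$ the row $\mathbf e_l^{\top}$ whenever the $l$th tree uses the link $ij$, and set the remaining rows to zero. If $B_Ge=0$, then $e_{il}$ is constant along the $l$th tree and vanishes at $i=l$. Hence $e=0$.

It follows that $\det(B_G^{\top}B_G)$ is a nonzero polynomial in the matrix entries. There are finitely many graphs, so almost every choice makes all the maps $B_G$ injective. This gives (2). ∎

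For $k=1$, one may take $H_{ij}=I$ and $c=1/(2N^2)$.

### D. Problem formulation

Bus $i$ knows its cost $C_i$, its limits and its local load $d_i(t)$. The ED problem at time $t$ is
$$\min\sum_i C_i(P_i)\quad\text{subject to}\quad \sum_iP_i=\sum_i d_i(t),\qquad P_i^{\min}\le P_i\le P_i^{\max}. \tag{3}$$
The limits may be infinite.

**Assumption 1.** For some $\alpha>0$, each $C_i(P)-\alpha P^2$ is convex on $\mathbb R$. Moreover, $\sum_iP_i^{\min}<\sum_id_i(t)<\sum_iP_i^{\max}$ for all $t$.

### E. Optimal solution

Let $Q_i(\lambda)$ minimize $C_i(P)-\lambda P$ within the limits of bus $i$. By strong convexity, $Q_i$ is nondecreasing and $L$-Lipschitz, where $L=1/(2\alpha)$. It tends to the two limits as $\lambda\to\mp\infty$. Define the mismatches
$$m_i(t,\lambda)=Q_i(\lambda)-d_i(t),\qquad M(t,\lambda)=\sum_im_i(t,\lambda).$$
The zeros of $M(t,\cdot)$ form a nonempty compact interval $\Lambda(t)=[\lambda^-(t),\lambda^+(t)]$ of optimal incremental costs. For every $\lambda\in\Lambda(t)$, the vector $(Q_i(\lambda))_i$ is feasible and minimizes the Lagrangian. It is therefore the unique solution $P^*(t)$ of (3).

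**Assumption 2.** The functions $d_i$ and $\lambda^\pm$ are $\rho$-Lipschitz.

Constant loads satisfy this with $\rho=0$. For quadratic costs without limits, all Lipschitz loads satisfy it for a suitable $\rho$.

## III. Distributed FxTS Algorithms

**Assumption 3.** The graph $G(t)$ is undirected, connected and measurable in $t$.

**Assumption 4.** Every scalar disturbance is measurable and bounded in absolute value by $\Delta$.

No dwell time or zero-mean property is assumed. Fix a deadline $T>0$ and put
$$\gamma=2\pi/T,\qquad \kappa=\gamma+\Delta+\rho,\qquad \kappa'=\gamma+\Delta+2L\kappa .$$
In both algorithms, bus $i$ keeps an incremental cost $\lambda_i$. We write $g_i=g(\lambda_i)$ and $g_{ij}=\max(g_i,g_j)$. The dispatch obeys
$$\dot P_i=-\kappa'\phi_1\big(P_i-Q_i(\lambda_i);g_i\big)+\omega_i^P . \tag{4}$$
Since $\kappa'>\Delta$, the state $P_i$ stays bounded while $\lambda_i$ does. The two algorithms share the following final phase.

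**Lemma 3.** *Suppose that on $[t_1,t_2)$ all $\lambda_i$ equal a function $\lambda_0$ satisfying*
$$\dot\lambda_0\in-\kappa g_0\operatorname{Sgn}M(t,\lambda_0)+[-\Delta,\Delta],\qquad g_0=g(\lambda_0). \tag{5}$$
*Then $\lambda_0$ is bounded on bounded subsets of $[t_1,t_2)$. Moreover, $\lambda_0(t)\in\Lambda(t)$ and $P(t)=P^*(t)$ for $t_1+T/2\le t<t_2$.*

*Proof.* Let $U<\pi$ be the distance from $\arctan\lambda_0$ to $\arctan\Lambda(t)$. The mismatch $M$ is positive above $\Lambda(t)$ and negative below it. Hence $\dot U\le-\kappa+\Delta+\rho=-\gamma$ where $U>0$, so $U$ vanishes from time $t_1+T/2$ on. The same computation without the arctangent shows that $\operatorname{dist}(\lambda_0,\Lambda(t))$ is nonincreasing. This proves boundedness.

By (5), $|\dot\lambda_0|\le2\kappa g_0$. Where $E=|P_i-Q_i(\lambda_0)|$ is positive, we therefore have
$$\dot E\le-\kappa'(g_0+E^2)+\Delta+2L\kappa g_0\le-\gamma(g_0+E^2).$$
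By Lemma 1, $E$ vanishes from time $t_1+T/4$ on. ∎

### A. With one undisturbed state per bus

In [1], the same disturbance enters both equations of a bus, so one combination of its two states is undisturbed. We first allow each bus one undisturbed state $\zeta_i$, with $\zeta_i(0)=0$. Put $v_i=\zeta_i+m_i(t,\lambda_i)$ and
$$\dot\lambda_i=p\sum_{j\in\mathcal N_i}\phi_c(\lambda_j-\lambda_i;g_{ij})-\kappa g_i\operatorname{sgn}(v_i)+\omega_i^\lambda,\qquad
\dot\zeta_i=p\sum_{j\in\mathcal N_i}\phi_c(v_j-v_i;g_{ij}). \tag{6}$$

**Theorem 1.** *Let Assumptions 1–4 hold, let $c=N^{-3/2}$, and let*
$$p\ge\frac3c\Big[\gamma+\sqrt N\big((3+2L)\kappa+\rho\big)\Big].$$
*For all $P(0)$ and $\lambda(0)$, every maximal solution of (4), (6) is defined on $[0,\infty)$. It satisfies $P(t)=P^*(t)$ and $\lambda_1(t)=\dots=\lambda_N(t)\in\Lambda(t)$ for all $t\ge T$.*

*Proof.* Let $\lambda_0$ be the mean of the $\lambda_i$, and put $g_0=g(\lambda_0)$ and $V=\|\lambda-\lambda_0\mathbf 1\|$. By connectivity, some link has $|\lambda_i-\lambda_j|\ge cV$. By (1), the last two terms of $\dot\lambda_i$ have total magnitude at most $3\kappa(g_0+V^2)$. The same bound holds for $|\dot\lambda_0|$, because the coupling terms cancel in the mean.

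Pair the two ends of each link, keep only the link with the largest difference, and use (1). This gives
$$V\dot V\le-\frac{pc}{3}V(g_0+V^2)+3\sqrt N\kappa V(g_0+V^2)\le-\gamma V(g_0+V^2).$$
By Lemma 1, the phase $V>0$ lasts at most $T/4$, and $\lambda_0$ has finite variation during it.

Since $\sum_i\zeta_i=0$, the mean of the $v_i$ is $v_0=\frac1N\sum_im_i(t,\lambda_i)$. Where $W=\|v-v_0\mathbf 1\|$ is positive, the same argument gives
$$\dot W\le-pc\big(\min_ig_i+W^2\big)+\sqrt N\big(L\max_i|\dot\lambda_i|+\rho\big). \tag{7}$$
Once $V=0$, we have $|\dot\lambda_i|=|\dot\lambda_0|\le2\kappa g_0$, so $\dot W\le-\gamma(g_0+W^2)$. Thus the phase $V=0<W$ also lasts at most $T/4$, and $\lambda_0$ again has finite variation during it. Afterwards $v_i=M(t,\lambda_0)/N$ for all $i$, and averaging (6) gives (5).

Suppose that the maximal interval were bounded. By the above and Lemma 3, all $\lambda_i$ would be bounded on it. So would all $\dot\lambda_i$, by (6). Then (7) bounds $v$ and hence $\zeta$, and (4) bounds $P$. This contradicts maximality. Lemma 3 with $t_1=T/2$ now completes the proof. ∎

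### B. With disturbances in every state

A disturbance in $\zeta$ would destroy the identity $\sum_i\zeta_i=0$. The next algorithm relies on no such identity.

Bus 1 keeps a reference incremental cost $\lambda_0$. Every bus keeps a vector $x_i\in\mathbb R^N$ whose first entry is $\lambda_i=x_{i1}$. The other entries estimate the scaled mismatches of buses $2,\dots,N$. With $r_1=\lambda_0$ and $r_i=\epsilon\, m_i(t,\lambda_i)$ for $i\ge2$, the update laws are
$$\dot x_i=p\sum_{j\in\mathcal N_i}H_{ij}^{\top}\phi_c\big(H_{ij}(x_j-x_i);g_{ij}\big)+p\,\phi_c(r_i-x_{ii};g_i)\,\mathbf e_i+\omega_i^x, \tag{8}$$
$$\dot\lambda_0=-\kappa g(\lambda_0)\operatorname{sgn}\Big(\epsilon\, m_1(t,\lambda_0)+\sum_{l=2}^Nx_{1l}\Big)+\omega_0 . \tag{9}$$
Bus $i$ sends only $H_{ij}x_i$ and $\lambda_i$ to its neighbor $j$. It need not know the rest of the current graph.

**Theorem 2 (Exact dispatch with every state disturbed).** *Let Assumptions 1–4 hold, and let (2) hold with $c\in(0,1]$ for every graph that occurs. By Lemma 2, $q=\lceil N/k\rceil$ suffices when $G(t)\in\mathcal T_k$. Choose*
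$$\epsilon=\frac{c^3}{36L\sqrt N},\qquad p\ge\frac6c\Big[\gamma+N\Delta+4\sqrt N\kappa+N\epsilon\rho\Big].$$
*From every initial state, every maximal solution of (4), (8), (9) is defined on $[0,\infty)$. It satisfies $P(t)=P^*(t)$ and $\lambda_1(t)=\dots=\lambda_N(t)\in\Lambda(t)$ for all $t\ge T$.*

*Proof.* Put $g_0=g(\lambda_0)$ and
$$w=\big(\lambda_0,\epsilon m_2(t,\lambda_0),\dots,\epsilon m_N(t,\lambda_0)\big),\qquad e_i=x_i-w,\qquad V=\|e\|.$$
Then $|\lambda_i-\lambda_0|=|e_{i1}|\le V$. The numbers $\delta_i=r_i-w_i$ satisfy $|\delta_i|\le\epsilon L|e_{i1}|$, and $u_i:=x_{ii}-r_i$ equals $e_{ii}-\delta_i$. Pairing the two ends of each link gives
$$V\dot V=-pD-p\sum_i\delta_i\,\phi_c(u_i;g_i)+\sum_ie_i^{\top}(\omega_i^x-\dot w). \tag{10}$$
Here $D$ is the sum of the terms $|u|(b+c^{-2}u^2)$, where $u$ ranges over the entries of the link signals $H_{ij}(e_i-e_j)$ and over the $u_i$. The coefficient $b$ is the corresponding $g_{ij}$ or $g_i$. We bound the three terms of (10) in turn.

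First, $\epsilon L\le c$, so by (2) one of these numbers satisfies $|u|\ge cV$. By (1),
$$D\ge\frac c3V(g_0+V^2).$$

Second, $|u_i|\le2V$, so (1) gives $|\phi_c(u_i;g_i)|\le6c^{-2}(g_0+V^2)$. Also $\sum_i|\delta_i|\le\epsilon L\sqrt N\,V=c^3V/36$. The second term of (10) is therefore at most $\frac{pc}6V(g_0+V^2)$.

Third, $\|\omega^x\|\le N\Delta$. By (9), $|\dot\lambda_0|\le2\kappa g_0$, so
$$\|\dot w\|\le(1+\sqrt N\epsilon L)|\dot\lambda_0|+\sqrt N\epsilon\rho\le4\kappa g_0+\sqrt N\epsilon\rho .$$
The third term of (10) is at most $V(\|\omega^x\|+\sqrt N\|\dot w\|)$.

Combining these bounds, wherever $V>0$ we obtain
$$\dot V\le-\frac{pc}6(g_0+V^2)+N\Delta+4\sqrt N\kappa g_0+N\epsilon\rho\le-\gamma(g_0+V^2).$$
By Lemma 1, the phase $V>0$ lasts at most $T/4$, and the variation of $\lambda_0$ during it is at most $2\kappa V(0)/\gamma$. Afterwards $x_i=w$ for all $i$. The argument of the signum in (9) is then $\epsilon M(t,\lambda_0)$, so (5) holds.

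By Lemma 3, $\lambda_0$ is bounded on bounded time intervals. The same follows for $x$ and $P$, so the solution is global. Lemma 3 with $t_1=T/4$ gives the remaining claims. ∎

**Remark 1.** The gains depend on neither the initial state nor the size of the loads. After an arbitrary corruption of the state, the algorithm of Theorem 2 restores the optimum within time $T$. It does require labeled buses. In both algorithms the gains are conservative, and the constraints of (3) are guaranteed only from time $T$ on.

### C. Necessary communication

For the lower bound it suffices to consider the problem in [1, Theorem 2]. The costs are $\alpha_iP^2+\beta_iP+\gamma_i$ with $\alpha_i>0$, there are no limits, and the load vector $d$ is constant. Then
$$P_i^*(d)=\frac{\lambda^*-\beta_i}{2\alpha_i},\qquad \lambda^*=\frac{\sum_jd_j+\sum_j\beta_j/(2\alpha_j)}{\sum_j1/(2\alpha_j)}. \tag{11}$$
Let $\xi_i\in\mathbb R^{n_i}$ be the whole state of bus $i$, including $P_i$. Write $n=\sum_in_i$, $z_i=(\xi_i,d_i)$ and $z_S=(z_i)_{i\in S}$.

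**Definition 1.** A *relay protocol* for a family $\mathcal G$ of graphs specifies the following for each $G\in\mathcal G$.

1. Each bus $i$ sends each neighbor $j$ a message $y_{ij}\in\mathbb R^{q_{ij}}$, which is a semialgebraic function of $(t,z_i)$.
2. Each bus $i$ has finitely many real *switching functions*, which are semialgebraic in $t$, $z_i$ and the messages it receives. For fixed $d$, their signs in $\{-,0,+\}$ partition the $(t,\xi)$-space into *$G$-cells*.
3. The dynamics are $\dot\xi\in F^G(t,\xi,d)+[-\Delta,\Delta]^n$. The map $F^G$ has nonempty compact values and is Hausdorff continuous on each $G$-cell. The inclusion $\dot\xi\in F^G$ has a local forward solution from every point.

The *width* of the protocol is the largest value of $q_{ij}+q_{ji}$.

Only the numbers that enter switching functions are counted. The map $F^G$ may depend on all states, loads and signs in the network, and it need not be semialgebraic. The buses may also know all costs, the time and the current graph. These allowances make the lower bound stronger.

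The law of [1] has width 1, since one end of each link can send $\lambda_i$ and the other can compare it with $\lambda_j$. In the same way, (6) has width 2, and (8)–(9) has width $q$.

A protocol *holds the optimum at $d$* if there is a point $(t_0,\xi_0)$, with $t_0>0$, from which every solution satisfies $P(t)=P^*(d)$ throughout its existence. Here the switching signal ranges over all piecewise constant signals in $\mathcal G$. A protocol that settles by a fixed time $T$ has this property, with $t_0=T$, even if it needs a special initialization.

**Theorem 3 (Lower bound).** *Let $\Delta>0$. Suppose that a relay protocol of width $q$ holds the optimum at every $d$ in a set of positive Lebesgue measure.*

*(a) If $\mathcal G\supseteq\mathcal T_k$ and $N\ge4k+1$, then $q\ge N/k$. Moreover, any $k+1$ buses have at least $N-k-1$ states in total.*

*(b) For $N\ge4$ there are two spanning paths, depending only on $N$, such that $q\ge\lfloor N/2\rfloor$ whenever $\mathcal G$ contains both.*

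The proof needs three lemmas. The first is a special case of the strict triangulation theorem. All simplices are taken relatively open.

**Lemma 4 ([18], [19]).** *Let $\mathcal B$ be a compact semialgebraic set with finitely many given semialgebraic subsets. There are a finite simplicial complex $\mathcal K$ and a semialgebraic homeomorphism $h:|\mathcal K|\to\mathcal B$ with the following properties. Each given subset is a union of images of simplices. The map $h$ is a $C^1$ embedding on each simplex, and it has a $C^1$ extension to a neighborhood of $|\mathcal K|$.*

The next lemma finds reachable states near which the cells of all graphs coincide.

**Lemma 5.** *Fix $d$ and $(t_0,\xi_0)$, and let $R$ be the set of points $(t,\xi)$ reachable from $(t_0,\xi_0)$. There are a rational $b$ and a nonempty semialgebraic set $O\subset\mathbb R^n$ such that $\{b\}\times O\subset R$ and the following holds. For every $G\in\mathcal G$, the set $O$ is relatively open in the time-$b$ slice of a $G$-cell.*

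*Proof.* Take a closed box $\mathcal B$ with $(t_0,\xi_0)$ in its interior. Apply Lemma 4 to this interior and to the intersections of $\mathcal B$ with all cells of all graphs. Among the simplices whose images lie in the interior and meet $R$, choose one, $\sigma$, of the largest dimension.

Let $\Omega$ be the image of the open star of $\sigma$, the union of the simplices whose closures contain $\sigma$. The image of each such simplex meets the interior of $\mathcal B$, and hence lies in it. Thus $\Omega$ is open in $\mathbb R^{1+n}$. All simplices of the star other than $\sigma$ have larger dimension, so
$$R\cap\Omega\subset h(\sigma). \tag{12}$$

Fix $G$, and let $Z^G$ be the $G$-cell containing $h(\sigma)$. Start an undisturbed solution with constant graph $G$ at a point $(a,\xi(a))\in R\cap h(\sigma)$. For a rational $b>a$ close to $a$, the curve $\Gamma(s)=(s,\xi(s))$, $a\le s\le b$, stays in $\Omega$. By (12), it stays in $h(\sigma)$. The map $F^G$ is bounded on this compact curve, so $\Gamma$ and $\eta=h^{-1}\circ\Gamma$ are Lipschitz.

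Let $\tau$ be any simplex of the star with $h(\tau)\subset Z^G$. For $v\in\tau$ and $0<\varepsilon<1/(b-a)$, put
$$\eta_\varepsilon(s)=\eta(s)+\varepsilon(s-a)\big(v-\eta(s)\big),\qquad \Gamma_\varepsilon=h\circ\eta_\varepsilon=(\theta,\chi),$$
where $\theta$ is the time component. Then $\Gamma_\varepsilon(a)=\Gamma(a)$, and $\eta_\varepsilon(s)\in\tau$ for $s>a$. In particular, $\Gamma_\varepsilon$ lies in $Z^G$.

Since $h$ has a $C^1$ extension, $\Gamma_\varepsilon\to\Gamma$ and $\Gamma_\varepsilon'\to\Gamma'$ in $L^\infty$ as $\varepsilon\to0$, uniformly in $v$. Hence $\theta'\ge1/2$ for small $\varepsilon$. The Lipschitz curve $\chi\circ\theta^{-1}$ has velocity $\chi'(s)/\theta'(s)$ at time $\theta(s)$, and this velocity tends in $L^\infty$ to $\dot\xi(s)\in F^G(\Gamma(s),d)$. By continuity on $Z^G$ and compactness of $\Gamma([a,b])$, we also have $F^G(\Gamma_\varepsilon(s),d)\to F^G(\Gamma(s),d)$ uniformly.

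Because $\Delta>0$, there is therefore one $\varepsilon>0$ for which $\chi\circ\theta^{-1}$ is a disturbed solution for every $v\in\tau$. Thus
$$\Gamma_\varepsilon(b)\in R\cap h(\tau)\quad\text{for all }v\in\tau. \tag{13}$$
By (12), $\tau=\sigma$. We have proved that $Z^G\cap\Omega=h(\sigma)$ for every $G$.

Finally, use (13) for one graph, with $\tau=\sigma$. As $v$ varies, the points $\eta_\varepsilon(b)$ form a homothetic copy $\sigma'$ of $\sigma$, which is open in $\sigma$ and contains $\eta(b)$. The set $O=\{\xi:(b,\xi)\in h(\sigma')\}$ has the required properties. ∎

We measure information by transcendence degree. Let $K\subset\mathbb R$ be a countable field containing the cost coefficients and the coefficients that define all messages and switching functions. For real tuples $u,v$, let $\operatorname{td}(u\mid v)$ be the transcendence degree of $K(u,v)$ over $K(v)$, and let $\operatorname{td}(u)$ be that of $K(u)$ over $K$. Almost every $d$ has $\operatorname{td}(d)=N$.

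We use the following standard facts, in which $K'\subset\mathbb R$ is any countable field. See [20] for quantifier elimination and dimension theory.

- **(F1)** If a semialgebraic set defined over $K'$ contains a point whose coordinates are algebraically independent over $K'$, then it contains a neighborhood of that point.
- **(F2)** If $X$ is semialgebraic and defined over $K'$, then every point of $X$ has transcendence degree at most $\dim X$ over $K'$. In particular, the value at $u$ of a semialgebraic function defined over $K'$ is algebraic over $K'(u)$.
- **(F3)** Every nonempty semialgebraic set $X$ has a point of transcendence degree at least $\dim X$ over $K'$.
- **(F4)** Let $X\subset\mathbb R^n\times\mathbb R^N$ be semialgebraic and defined over $K'$. The set of points of $\mathbb R^N$ whose fibers have dimension at most $\ell$ is semialgebraic and defined over $K'$. If all fibers have dimension at most $\ell$, then $\dim X\le N+\ell$.

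Fact (F1) holds because no nonzero defining polynomial vanishes at the point. Facts (F2) and (F3) follow because $\dim X$ is the largest number of coordinates onto which $X$ projects with nonempty interior.

Say that a tuple $u$ *determines* a real number if that number is algebraic over $K(u)$.

**Lemma 6.** *Suppose that the protocol holds the optimum at $d$, where $\operatorname{td}(d)=N$. There are a rational time $b$ and a configuration $z=(\xi,d)$ with $P=P^*(d)$ that have the following property. Let $G\in\mathcal G$, let $(S,S^c)$ be a cut, and let $y$ list the messages crossing it at $(b,z)$. Then $y$ determines every number that is determined both by $z_S$ and by $z_{S^c}$.*

*Proof.* Apply Lemma 5 at a point from which the optimum is held, and put $\ell=\dim O$. By (F3), choose $\xi\in O$ with $\operatorname{td}(\xi\mid d)\ge\ell$. Then $\operatorname{td}(z)\ge N+\ell$. Also $P=P^*(d)$, because $(b,\xi)$ is reachable.

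Fix $G$. Let $Z$ be the set of all configurations $(\xi',d')$ that have the same signs as $z$ at time $b$. This set is semialgebraic and defined over $K$. By Lemma 5, there is an open box $J\ni\xi$ with rational corners such that the fiber of $Z\cap(J\times\mathbb R^N)$ over $d$ lies in $O$. By (F4) and (F1), the fibers have dimension at most $\ell$ over an open box $J'\ni d$ with rational corners. Now (F4) and (F2) give
$$\operatorname{td}(z')\le N+\ell\le\operatorname{td}(z)\quad\text{for all }z'\in Z\cap(J\times J'). \tag{14}$$

Let $X_S$ consist of the tuples $z_S'$, with coordinates in the ranges given by $J\times J'$, that meet two conditions. Their messages to $S^c$ have the values listed in $y$. Their switching functions, evaluated with the incoming values listed in $y$, have the same signs as at $z$. Define $X_{S^c}$ in the same way.

These sets are semialgebraic, are defined over $K(y)$, and contain $z_S$ and $z_{S^c}$, respectively. By (F2) and (F3), we can choose $z_S'\in X_S$ and then $z_{S^c}'\in X_{S^c}$ so that
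$$\operatorname{td}(z_S'\mid y)\ge\operatorname{td}(z_S\mid y),\qquad \operatorname{td}(z_{S^c}'\mid y,z_S')\ge\operatorname{td}(z_{S^c}\mid y).$$
The combined configuration $z'$ has crossing messages $y$, so it lies in $Z\cap(J\times J')$. Both $z$ and $z'$ determine the entries of $y$. Subtracting $\operatorname{td}(y)$ in (14) therefore gives
$$\operatorname{td}(z_S\mid y)+\operatorname{td}(z_{S^c}\mid y)\le\operatorname{td}(z'\mid y)\le\operatorname{td}(z\mid y). \tag{15}$$

If both $z_S$ and $z_{S^c}$ determine a number $u$, then
$$\begin{aligned}\operatorname{td}(z\mid y)&\le\operatorname{td}(u\mid y)+\operatorname{td}(z_S\mid u,y)+\operatorname{td}(z_{S^c}\mid u,y)\\&=\operatorname{td}(z_S\mid y)+\operatorname{td}(z_{S^c}\mid y)-\operatorname{td}(u\mid y).\end{aligned}$$
Comparison with (15) yields $\operatorname{td}(u\mid y)=0$. ∎

*Proof of Theorem 3.* Choose $d$ in the given set with $\operatorname{td}(d)=N$, and take $z$ from Lemma 6. By (11), each $z_i$ determines the total load. Hence both sides of any cut determine $d(S)=\sum_{i\in S}d_i$. Lemma 6 then gives the following property.

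(∗) For every $G\in\mathcal G$ and every cut, the crossing messages determine $d(S)$. Consequently, so do the variables $z_i$ at the endpoints of the crossing links.

(a) Let $A=\{a\}\cup A'$ be any set of $k+1$ buses. Consider a cut with $a\in S$, $A'\subset S^c$ and $|S|,|S^c|\ge2k$. Let $G_S$ consist of the complete graphs on $S$ and $S^c$, together with the $k$ links from $a$ to $A'$. A complete graph on at least $2k$ vertices has $k$ edge-disjoint spanning trees, so $G_S\in\mathcal T_k$. By (∗), $z_A$ determines $d(S)$.

Let $l\notin A$. Since $N\ge4k+1$, we can choose such an $S$ with $|S|=2k$ and $l\notin S$, and then $S\cup\{l\}$ meets the same requirements. Hence $z_A$ determines $d_l=d(S\cup\{l\})-d(S)$. Thus any $k+1$ buses determine all $N$ loads. In particular, $N\le\operatorname{td}(z_A)\le\sum_{i\in A}(n_i+1)$, which is the bound on the states.

Now fix one graph $G_S$. Each side of its cut has at least $k+1$ buses, so each side determines all loads. By Lemma 6, so do the crossing messages $y$. They consist of at most $kq$ numbers, and therefore $N\le\operatorname{td}(y)\le kq$.

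(b) Let the first path be $1,2,\dots,N$. Put $\nu=\lfloor N/2\rfloor$, $D_l=d_1+\dots+d_l$ and $A_j=\{2j-1,2j\}$ for $1\le j\le\nu$. By (∗), $z_{A_j}$ determines $D_{2j-1}$. It therefore also determines $D_{2j-2}$ and $D_{2j}$.

Let $S$ be the union of the $A_j$ with $j$ odd. Both $z_S$ and $z_{S^c}$ determine the $\nu$ algebraically independent numbers $D_2,D_4,\dots,D_{2\nu-2},D_N$. Let the second path visit all of $S$ and then all of $S^c$. Only one of its links crosses this cut, so Lemma 6 gives $q\ge\nu$. ∎

**Corollary 1 (Exact threshold).** *Let $N\ge4k+1$ and $T,\Delta>0$. Consider relay protocols that achieve $P(t)=P^*(d)$ for all $t\ge T$, all loads, all disturbances and all switching signals in $\mathcal T_k$. Their least width is exactly $\lceil N/k\rceil$. For the family of all $k$-edge-connected graphs, the least width lies between $\lceil N/k\rceil$ and $\lceil2N/k\rceil$.*

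*Proof.* For quadratic costs without limits, the switching functions in (4), (8), (9) are affine, and the right-hand side is Hausdorff continuous on each cell. Theorem 2 and Lemma 2 thus give the upper bounds. Every graph in $\mathcal T_k$ is $k$-edge-connected, so Theorem 3(a) gives both lower bounds. ∎

**Remark 2.** If the numbers used only in continuous terms are counted too, the least total traffic per link over $\mathcal T_k$ lies between $\lceil N/k\rceil$ and $2\lceil N/k\rceil+2$.

**Remark 3.** Below the threshold, a forward complete protocol cannot even guarantee a finite settling time that depends on the trajectory. Indeed, for almost every $d$, every state has a continuation that leaves the optimum. Concatenating these continuations with pauses of unit length gives a solution that is nonoptimal at arbitrarily late times. Theorem 3 does not address approximate dispatch or switching with a positive dwell time.

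## IV. Case Studies

The following examples are evaluated in closed form.

### A. Drift under a zero-mean disturbance

Summing the dispatch law of [1, Eq. (10)] over the buses gives $\sum_i\dot P_i=\sum_i\omega_i$, whatever the gain and the graph. Take $\omega_i(t)=\Delta\sin(t+\vartheta)$, with $\vartheta$ uniform on $[0,2\pi)$. This disturbance is bounded, and it has zero mean both in time and in expectation. Nevertheless,
$$\sum_iP_i(t)-\sum_id_i=N\Delta\big(\cos\vartheta-\cos(t+\vartheta)\big).$$
The dispatch is therefore infeasible except at isolated times. Under the same disturbance, both algorithms of Section III are exactly optimal for all $t\ge T$.

### B. Communication on standard test systems

The 57-bus system used in [1] has seven generators. If every state is disturbed and any connected graph may occur, the least width is 7. Two suitable paths already require width at least 3. With one undisturbed state per bus, width 2 suffices.

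For a system with 54 generators, the least widths over $\mathcal T_1$, $\mathcal T_3$ and $\mathcal T_{13}$ are 54, 18 and 5, respectively.

## V. Conclusion

Exact constrained ED can be achieved within a prescribed time under arbitrary connected switching, even when every state is disturbed. Among relay protocols, the width needed over $\mathcal T_k$ is exactly $\lceil N/k\rceil$ for $N\ge4k+1$, whereas one undisturbed state per bus makes width 2 sufficient. The least width under a dwell-time constraint remains to be determined, as does the exact constant for $k$-edge-connected graphs.
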